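# On the Admissibility of Plug-in Estimators in Log-Linear and Other Models for Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A plug-in estimator of the cell probabilities of a contingency table is one whose values satisfy the assumed model. We ask whether such an estimator can be both consistent and admissible, under multinomial or product-multinomial sampling and quadratic or Kullback–Leibler loss. In a connected smooth model, we show that all admissible consistent estimators leave the model, on local average, by the same amount of order 1/N. This amount is given by the mean curvature of the model. Unless the curvature vanishes identically, every consistent plug-in estimator is therefore inadmissible for all large sample sizes N. If its mean squared error is locally uniformly of order 1/N, it can be dominated with a gain of order 1/N² on compact sets where the curvature is nonzero. No smoothness or efficiency of the estimator is assumed. For log-linear models under multinomial sampling we identify all the exceptions, which among hierarchical models are exactly the decomposable ones. In every other hierarchical model, a sequence of admissible plug-in estimators is inconsistent at almost every parameter value.

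## 1 Introduction

The analysis of a contingency table usually ends with a table of fitted values that satisfies the chosen model. For log-linear models, Rinaldo (2006) and Fienberg and Rinaldo (2012) showed that maximum likelihood produces such a table for any pattern of zero counts. It is the extended Maximum Likelihood Estimate (MLE), the point of a non-negative toric variety that has the observed margins. The common remedies for sparse data select other points of the same variety. They include adding a constant to the counts, penalizing the likelihood, reducing the bias, minimizing a χ² distance and selecting a submodel. It is natural to ask which way of choosing a point of the model cannot be improved upon.

Positive answers are known in special cases. Under quadratic loss the MLE is admissible for the unrestricted multinomial (Alam, 1979; Brown, 1981). Meeden et al. (1998) extended this to decomposable log-linear models. In those models, hyper Dirichlet priors also yield Bayes estimates that satisfy the model (Dawid and Lauritzen, 1993).

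The general negative results we know of are asymptotic. Following Aitchison (1975), Komaki (1996) showed that a smooth efficient plug-in estimator can be improved, in the N⁻² term of its Kullback–Leibler risk, by a shift along the mixture mean curvature of the model. He also showed that Bayes rules for a fixed smooth prior make this shift. For the debate on logistic regression associated with Berkson (1980), Ghosh and Sinha (1981) developed a second-order notion of admissibility. Such expansions do not give domination at any actual sample size. They also leave open whether an irregular estimator, or a prior that changes with N, could escape the conclusion.

In this article we show that there is no such escape. Our main result is that Komaki's shift is forced, on local average, by admissibility and consistency alone. In a connected model with nonzero mean curvature, it follows that *every* consistent rule for choosing a point of the model is dominated once the sample is large. The extended MLE is just one instance. For log-linear models under multinomial sampling we also prove a converse, which gives a complete classification.

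We use two classical ideas: admissible rules are limits of Bayes rules (Wald, 1950; Brown, 1981), and a posterior covariance is the derivative of a posterior mean (see Brown, 1971). The closed form that appears in our classification is a special Horn uniformization (Huh, 2014; Duarte et al., 2021). Other characterizations of decomposable graphical models, through rationality and unbiasedness of the MLE, are due to Geiger et al. (2006) and Mano (2025).

Section 2 sets up the decision problem and gives two lemmas that hold for arbitrary priors. Section 3 contains the results for general models, and Section 4 treats log-linear models. Proofs are collected in the Appendix.

We end this introduction with some notation. The finite set of cells is $\mathcal I$. For $x\in\mathbb R^{\mathcal I}$ and $S\subseteq\mathcal I$, we write $x(S)=\sum_{i\in S}x_i$. The vector $\mathbf 1_S$ is the indicator of $S$, with $\mathbf 1=\mathbf 1_{\mathcal I}$ and $e_i=\mathbf 1_{\{i\}}$. The Euclidean norm is $|x|$. Logarithms and ratios of vectors are taken coordinatewise, and $p^x=\prod_i p_i^{x_i}$. Positive constants $c$ and $C$ may change from line to line.

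## 2 Sampling Schemes, Risk and Mean Curvature

Fix a partition of $\mathcal I$ into blocks $\mathcal I_j$, and positive rational numbers $\rho_j$ summing to one. Let
$$\Delta=\{p\ge0:\ p(\mathcal I_j)=\rho_j\text{ for all }j\},\qquad \mathcal E=\{v:\ v(\mathcal I_j)=0\text{ for all }j\},$$
and let $\Delta^\circ$ be the set of positive points of $\Delta$. Under $\mathbb P_p$, the table $n$ consists of independent multinomial vectors, one for each block, with sizes $N\rho_j$ and probabilities $p_i/\rho_j$. Thus $\mathbb E_p n=Np$ and the likelihood is proportional to $p^n$. Multinomial sampling is the case of a single block. In limit statements, $N$ runs through any infinite set of sample sizes for which the $N\rho_j$ are integers.

A *model* is a subset $\mathcal P\subseteq\Delta^\circ$. We call it *connected* if any two of its points are joined by a piecewise smooth path in $\mathcal P$. An *estimator* is a map $\delta$ from tables to $\Delta$. Its risk is $R(p,\delta)=\mathbb E_pL(p,\delta(n))$, where
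$$L(p,d)=|p-d|^2\qquad\text{or}\qquad L(p,d)=\mathrm{KL}(p\|d)=p\cdot\log(p/d).$$
All our theorems hold for either loss.

**Definition 2.1.** An estimator is *admissible* if no estimator has a risk that is no larger on $\mathcal P$ and smaller at some point of $\mathcal P$. It is a *plug-in* estimator if its values lie in the closure of $\mathcal P$. A sequence $\delta_N$ is *consistent* at $p$ if $\mathbb E_p|\delta_N-p|^2\to0$.

A point $p\in\mathcal P$ is *regular* if, near $p$, the set $\mathcal P$ is a smooth embedded submanifold of positive dimension. At such a point, let $T$ be the tangent space and let $B$ be a matrix whose columns are a basis of $T$. Put
$$W=\operatorname{diag}(1/p),\qquad \Sigma=B(B^\top WB)^{-1}B^\top,\qquad \Pi=\Sigma W.$$
Here $\Sigma/N$ is the Cramér–Rao bound for estimating $p$, and $\Pi$ is the $W$-orthogonal projection onto $T$.

A *constraint* is a smooth function $F:\mathbb R^{\mathcal I}\to\mathbb R$ that vanishes on $\mathcal P$. A function with this property only near $p$ becomes a constraint after multiplication by a cutoff.

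**Definition 2.2.** For a regular point $p$ and a constraint $F$, let
$$\gamma_F(p)=-\tfrac12\operatorname{tr}\big(\nabla^2F(p)\,\Sigma\big).$$
The model is *bent* at $p$ if $\gamma_F(p)\ne0$ for some constraint $F$.

Let $p(\theta)$ be a local parametrization, with inverse Fisher information $(I^{ab})$ per observation. Differentiating $F(p(\theta))=0$ twice gives
$$\gamma_F=\tfrac12\nabla F\cdot\sum_{a,b}I^{ab}\partial_a\partial_bp. \tag{1}$$
So the model is bent exactly when $\sum I^{ab}\partial_a\partial_bp\notin T$. Modulo $T$, this vector is the mixture mean curvature used by Komaki (1996). It is different from the exponential curvature, and a full exponential family can be bent.

Unless stated otherwise, a prior $\pi$ is a finitely supported probability measure on $\mathcal P$. We write $\pi(\cdot\mid n)$ for the posterior and $\delta^\pi(n)$ for its mean, which is the Bayes rule for both losses. The first lemma is a quantitative form of Wald's complete class theorem.

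**Lemma 2.3.** *Let $\delta$ be an estimator and put $g(q)=\frac12\inf_\pi\mathbb E_q|\delta-\delta^\pi|^2$. There is an estimator $\delta^*$ with finite risk such that*
$$R(q,\delta^*)\le R(q,\delta)-g(q)\qquad\text{for all }q\in\mathcal P.$$
*In particular, every admissible estimator is a limit of Bayes rules.*

The priors that arise in this way are arbitrary, so Laplace's method is not available. The next lemma takes its place. It says that a posterior mean can be accurate only if the posterior is concentrated.

**Lemma 2.4.** *For every prior $\pi$ and every $q\in\Delta^\circ$ there is a table $n$ such that*
$$|n/N-q|\le2N^{-1/2},\qquad \pi\big(|p-q|\le s\mid n\big)\ge\tfrac12,\qquad s^2=C\big(\mathbb E_q|\delta^\pi-q|^2+N^{-1}\big).$$
*The constant $C$ depends only on $|\mathcal I|$ and on a lower bound for $\min_i q_i$.*

We call such a table a *witness* for $q$.

## 3 Admissible Estimators Leave the Model

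Fix a basis $b_1,\dots,b_k$ of $\mathcal E$ consisting of integer vectors. For $p\in\Delta^\circ$ and small $r>0$, let $n_0$ be a table nearest to $Np$, and define the box of tables
$$\mathcal B_N(p,r)=\Big\{n_0+\sum_at_ab_a:\ t_a\in\{0,\dots,\lfloor Nr\rfloor-1\}\Big\}.$$
We write $\operatorname{avg}$ for the uniform average over a box.

**Theorem 3.1.** *Let $\mathcal P$ be connected, and let $\delta_N$ be admissible estimators that are consistent at every point of $\mathcal P$. Let $p_0$ be a regular point and $F$ a constraint. If $r_N\to0$ slowly enough, then*
$$N\operatorname*{avg}_{n\in\mathcal B_N(p_0,r_N)}F(\delta_N(n))\longrightarrow\gamma_F(p_0).$$

The true value of $F$ is known to be zero. Nevertheless, admissible consistent estimators report $\gamma_F/N$ on average, and this value depends neither on the estimator nor on which of the two losses is used.

**Corollary 3.2.** *Let $\mathcal P$ be connected and bent at some regular point.*

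**i.** *A sequence of plug-in estimators that is consistent on $\mathcal P$ is inadmissible for all large $N$. The same holds for consistent estimators whose values lie uniformly within $o(1/N)$ of $\mathcal P$.*

**ii.** *There is a constant $c>0$, independent of $N$, such that every admissible plug-in estimator satisfies $\sup_{q\in\mathcal P}\mathbb E_q|\delta-q|^2\ge c$.*

For comparison, a point of the closure of $\mathcal P$ nearest to $n/N$ has mean squared error at most $4/N$ throughout $\mathcal P$.

For estimators that converge at the usual rate, we can also bound the improvement from below. The hypothesis is now local, and the model need not be connected.

**Theorem 3.3.** *Let $\mathcal K$ be a compact set of regular points at which $\mathcal P$ is bent, and let $U$ be an open set containing $\mathcal K$. Let $\delta_N$ be plug-in estimators with*
$$\sup_{q\in\mathcal P\cap U}\mathbb E_q|\delta_N-q|^2=O(1/N).$$
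*Then there is $c>0$ such that, for all large $N$, some estimator $\delta_N^*$ with finite risk satisfies*
$$R(q,\delta_N^*)\le R(q,\delta_N)-cN^{-2}\,\mathbf 1\{q\in\mathcal K\}\qquad\text{for all }q\in\mathcal P.$$

**Remarks.**

a) The inequality in Theorem 3.3 has no remainder term. Under quadratic loss it extends by continuity to the closure of $\mathcal P$. For a log-linear model, this closure is the extended exponential family of Rinaldo (2006).

b) The order $N^{-2}$ is the natural one. For a prior on a compact set of regular points, the distance from $\delta^\pi$ to $\mathcal P$ is at most a constant times the posterior variance. The square of that variance has prior expectation at most $\sup_q\mathbb E_q|n/N-q|^4=O(N^{-2})$. Moving $\delta^\pi$ to the model therefore adds only $O(N^{-2})$ to its quadratic Bayes risk.

## 4 Log-Linear Models

Let $\mathcal M\subseteq\mathbb R^{\mathcal I}$ be a linear subspace that properly contains the span of the block indicators. Let $A$ be a matrix of full row rank with row span $\mathcal M$. The log-linear model
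$$\mathcal P=\{p\in\Delta^\circ:\ \log p\in\mathcal M\}$$
is a connected analytic manifold. Sets of positive measure are understood with respect to its volume. For a positive vector $m$, put
$$K(m)=A^\top\big(A\operatorname{diag}(m)A^\top\big)^{-1}A,\qquad \kappa(m)=\big(K_{ii}(m)\big)_{i\in\mathcal I}.$$

**Lemma 4.1.** *Let $u\perp\mathcal M$, and let $F$ be a constraint equal to $u\cdot\log p$ near $p_0\in\mathcal P$. Then $\gamma_F(p_0)=\frac12u\cdot\kappa(p_0)$. The model is bent at $p_0$ if and only if $\kappa(p_0)\notin\mathcal M$.*

For these models, very little consistency is needed to rule out admissibility.

**Theorem 4.2.** *Suppose that a log-linear model is bent at some point. If a sequence of plug-in estimators is admissible for infinitely many $N$, then it is inconsistent at almost every point of the model.*

For $x>0$, let $\widehat m(x)$ be the MLE of the cell mean vector. It is the unique positive vector with $A\widehat m=Ax$ and $\log\widehat m\in\mathcal M$. In a hierarchical model we assume that every variable has at least two levels and occurs in some generator. Such a model is *decomposable* if its generators are the maximal cliques of a chordal graph.

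**Theorem 4.3.** *For a log-linear model under multinomial sampling, the following are equivalent.*

**i.** *Some sequence of plug-in estimators is admissible for infinitely many $N$ and consistent on a set of positive measure.*

**ii.** *$\kappa(p)\in\mathcal M$ for all $p\in\mathcal P$.*

**iii.** *There are constants $c_i>0$ and integers $\nu_S$, indexed by the nonempty sets $S$ with $\mathbf 1_S\in\mathcal M$, such that*
$$\widehat m_i(x)=c_i\prod_{S\ni i}x(S)^{\nu_S}\qquad\text{for all }x>0\text{ and }i\in\mathcal I. \tag{2}$$

**iv.** *The estimator $\widehat m(n+\mathbf 1)/(N+|\mathcal I|)$ is admissible for every $N$.*

*A hierarchical model satisfies these conditions if and only if it is decomposable.*

The exceptional null set in Theorem 4.2 cannot be removed. The estimator in part **iv.** for a decomposable submodel is a unique Bayes rule. It therefore stays admissible in the larger model, and it is consistent on the submodel.

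### 4.1 Examples

**a)** Consider the $2^3$ table, multinomial sampling and the model of no three-factor interaction. Here $\mathcal M=u^\perp$, where $u_i=\pm1$ is the parity of the cell, and $u\cdot\log p$ is the logarithm of the ratio of the two conditional odds ratios. With $z_i=1/p_i$ we have $\kappa_i=z_i-z_i^2/\sum_lz_l$, so
$$\gamma_F(p)=\frac12\left(\sum_iu_iz_i-\frac{\sum_iu_iz_i^2}{\sum_iz_i}\right).$$
Let the even cells have probabilities $(16,16,16,1)/81$ and each odd cell have probability $8/81$. This table satisfies the model, and $\gamma_F=81/16$. Near it, every admissible consistent estimator reports an average three-factor interaction of about $5.06/N$. ■

**b)** Take independent binomial samples at three or more distinct doses $d_j$, with response probabilities $h(\alpha+\beta d_j)$. Let $h$ be the logistic or the normal distribution function. In terms of the response probabilities, the tangent space at $\beta=0$ consists of the affine functions of $d_j$. The vector in (1) is $h''(\alpha)$ times a strictly convex quadratic function of $d_j$. The model is therefore bent at $\beta=0$, $\alpha\ne0$.

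By Corollary 3.2, for fixed allocation proportions and large $N$, no consistent method that returns a logit or probit curve is admissible for the response probabilities. This includes both methods in Berkson's debate, however they are defined on exceptional samples. ■

**c)** A smooth connected one-parameter model is bent somewhere unless it is a line segment. Corollary 3.2 thus applies to every such model that is not linear in the cell probabilities. ■

## 5 Conclusions

In a connected model with nonzero mean curvature, an estimator of the cell probabilities cannot be consistent, remain admissible and satisfy the model. Under multinomial sampling this applies to every non-decomposable hierarchical model. The defect cannot be repaired by smoothing or penalizing within the model. An admissible consistent estimator has to report small interactions that the model says are absent, and Theorem 3.1 gives their average size.

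The results have limits. The table is fixed while $N$ grows, and the sample size at which inadmissibility begins is not explicit. The dominating estimators come from a separation argument and are not in closed form. Losses on the natural parameters are not covered. Finally, we have shown that vanishing mean curvature suffices for an admissible consistent plug-in estimator to exist only for log-linear models under multinomial sampling.

## 6 Appendix

**Proof of Lemma 2.3.** If $\delta$ has infinite risk at one point of $\mathcal P$, it has infinite risk at all of them, and any positive constant estimator will do. So assume that the risk is finite. For both losses and every prior,
$$\int\big[R(q,\delta)-R(q,\delta^\pi)\big]d\pi(q)=\int\mathbb E_qL(\delta^\pi,\delta)\,d\pi(q). \tag{3}$$
We have $L(p,d)\ge\frac12|p-d|^2$, by Pinsker's inequality in the Kullback–Leibler case. Hence the right side of (3) is at least $\int g\,d\pi$.

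The estimators form a compact convex set, on which each $R(q,\cdot)$ is convex and lower semicontinuous. Let $\Theta\subseteq\mathcal P$ be finite. The vectors of $\mathbb R^\Theta$ that lie above the risk vector of some estimator form a closed, convex, upward closed set. If $R(\cdot,\delta)-g$ were outside this set, strict separation would give a prior on $\Theta$ with
$$\int[R(\cdot,\delta)-g]\,d\pi<\int R(\cdot,\delta^\pi)\,d\pi,$$
contradicting (3). The required inequality can therefore be met on every finite set, and by compactness on all of $\mathcal P$.

If $\delta$ is admissible, then $g=0$. Every table has positive probability, so $\delta$ is a limit of Bayes rules. ■

**Proof of Lemma 2.4.** Write $\delta=\delta^\pi$ and $\varepsilon=\mathbb E_q|\delta-q|^2$. Fix a block, and let $n'$ be a table drawn with one observation fewer in that block. For $i$ in the block, the posterior at $n'+e_i$ is the posterior at $n'$ reweighted by $p_i/\delta_i(n')$. Since $p_i\le1$,
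$$\operatorname{Var}(p_i\mid n'+e_i)\le\frac{\mathbb E\big[p_i(p_i-\delta_i(n'))^2\mid n'\big]}{\delta_i(n')}\le\frac{\operatorname{Var}(p_i\mid n')}{\delta_i(n')}=\delta_i(n'+e_i)-\delta_i(n').$$

The law of $n'+e_i$ has density $w_i=n_i/(Nq_i)$ with respect to the law of $n$. Also, $\delta(n')$, $\delta(n)$ and $q$ have the same block total. Summing over the block and taking expectations gives
$$\sum_i\mathbb E_q\big[w_i\operatorname{Var}(p_i\mid n)\big]\le\sum_i\mathbb E_q\big[(w_i-1)(\delta_i(n)-q_i)\big]\le C\sqrt{\varepsilon/N}.$$
By Chebyshev's inequality, $\mathbb P_q(w_i<1/2)\le C/N$. Summing over the blocks, we obtain
$$\mathbb E_q\int|p-q|^2\,\pi(dp\mid n)\le C(\varepsilon+1/N).$$

Moreover, $\mathbb E_q|n/N-q|^2\le1/N$. By Markov's inequality, there is a table for which both $|n/N-q|^2$ and the posterior integral are at most three times these bounds. Applying Markov's inequality to the posterior of that table finishes the proof. ■

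**Local coordinates.** The next two lemmas share the following setting. We are given priors $\pi_N$, points $p_N\in\mathcal P$ converging to a regular point $p_0$, and scales $r=r_N$ with
$$r\to0,\qquad Nr^2\to\infty.$$
The symbols $T,W,\Sigma,\Pi$ refer to $p_0$.

Let $P$ be the Euclidean projection onto $\mathcal E$. We use the coordinate $\zeta=P\log(p/p_N)$ on $\Delta^\circ$, with inverse
$$p_i(\zeta)=\rho_j\,p_{N,i}e^{\zeta_i}\Big/\sum_{l\in\mathcal I_j}p_{N,l}e^{\zeta_l},\qquad i\in\mathcal I_j.$$
This map has uniformly bounded derivatives of each order. Its derivative at $0$ converges to $J$, the inverse of the symmetric operator $PW$ on $\mathcal E$. On $\mathcal E$, define
$$G=PW\Sigma WP,\qquad Q(y)=\tfrac12y\cdot Gy.$$
Then $JGJ=\Sigma$ and $G\Pi=G$ on $\mathcal E$, and $Gy=PWy$ for $y\in T$.

Let $\sigma_N$ be the law of $\zeta$ under the probability measure proportional to $p^{Np_N}\pi_N(dp)$. For $v,y\in\mathcal E$, put
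$$\psi(v)=\log\int e^{v\cdot\zeta}d\sigma_N,\qquad \Lambda_N(y)=\frac{\psi(Nry)}{Nr^2}.$$
The posterior at the table $n=Np_N+v$ is $e^{v\cdot\zeta-\psi(v)}\sigma_N$. We denote expectation under it by $\mathbb E^v$. We say that the priors are *flat at scale $r$* if $\Lambda_N\to Q$ pointwise on $\mathcal E$.

**Lemma 6.1.** *If the priors are flat at scale $r$, then for every constraint $F$,*
$$N\operatorname*{avg}_{n\in\mathcal B_N(p_N,r)}F(\delta^{\pi_N}(n))\to\gamma_F(p_0).$$

*Proof.* By convexity, $\Lambda_N\to Q$ and $\nabla\Lambda_N(y)\to Gy$ uniformly on bounded sets (Rockafellar, 1970, Theorems 10.8 and 25.7). All estimates below are uniform for $v=O(Nr)$, a range that contains the box.

For a unit vector $w\in\mathcal E$,
$$\mathbb E^ve^{Nrw\cdot\zeta}=e^{\psi(v+Nrw)-\psi(v)}\le e^{CNr^2}.$$
Applying this to an orthonormal basis and its negative gives $\mathbb E^ve^{cNr|\zeta|}\le Ce^{CNr^2}$. We have $Nr^2=o(Nr^{3/2})$, and eventually $Nr^{3/2}\ge N^{1/4}$. Hence, for every fixed $a$,
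$$\mathbb E^v\big[e^{a|\zeta|};\ |\zeta|>\sqrt r\big]=o(1/N). \tag{4}$$

Let $\Gamma(v)=\nabla^2\psi(v)$ be the posterior covariance of $\zeta$. Write $\approx$ for equality up to $o(1)\operatorname{tr}\Gamma(v)+o(1/N)$. If the first two derivatives of $f_1$ and $f_2$ are bounded by $Ce^{C|\zeta|}$, then
$$\operatorname{Cov}^v(f_1,f_2)\approx\nabla f_1(0)\cdot\Gamma(v)\nabla f_2(0). \tag{5}$$
To see this, write the covariance as half the expected product of the increments between two independent copies $\zeta,\zeta'$. When both copies have norm at most $\sqrt r$, each increment equals its linearization at $0$ up to $O(\sqrt r\,|\zeta-\zeta'|)$. The remaining event is negligible by (4).

Put $\delta=\mathbb E^vp$, which tends to $p_0$ by (4). The posterior is supported on $\mathcal P$, so $\mathbb E^vF(p)=0$. Expanding $F$ to second order at $\delta$, and using (4) and (5), gives
$$F(\delta)\approx-\tfrac12\operatorname{tr}\big(\nabla^2F(p_0)\,J\Gamma(v)J\big). \tag{6}$$

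It remains to average $\Gamma$. For each basis vector $b=b_a$, equation (5) gives
$$\nabla\psi(v+b)-\nabla\psi(v)=\frac{\operatorname{Cov}^v(\zeta,e^{b\cdot\zeta})}{\mathbb E^ve^{b\cdot\zeta}}\approx\Gamma(v)b.$$
The left side telescopes along each line of the box parallel to $b$. Since $\nabla\psi(Nry)=r(Gy+o(1))$, its average over the box is $(Gb+o(1))/N$. So $\bar\Gamma=\operatorname{avg}\Gamma(v)$ satisfies
$$N\bar\Gamma b=Gb+o(1)+o(N\operatorname{tr}\bar\Gamma)$$
for every basis vector $b$. This shows first that $N\operatorname{tr}\bar\Gamma$ is bounded, and then that $N\bar\Gamma\to G$. Now average (6) and use $JGJ=\Sigma$. ■

**Lemma 6.2.** *Put $\varepsilon_N(q)=\mathbb E_q|\delta^{\pi_N}-q|^2$. Suppose that*

(a) *for each $y\in T$ there are $q_N\in\mathcal P$ with $q_N=p_N+ry+o(r)$ and $\varepsilon_N(q_N)=o(r^2)$.*

*Suppose also that one of the following holds:*

(b1) *the model is log-linear;*

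(b2) *$r=O(N^{-1/3})$, and $\varepsilon_N(p_N+rz)=O(N^{-2/3})$ for each $z\in\mathcal E$.*

*Then the priors are flat at scale $r$.*

*Proof.* In case (b1), put $\Lambda'_N=\Lambda_N$. In case (b2), define $\Lambda'_N$ like $\Lambda_N$, but integrate only over $|\zeta|\le N^{-3/10}$. In both cases $\Lambda'_N$ is convex and $\Lambda'_N\le\Lambda_N$.

Let $T_N,W_N,\Pi_N$ refer to $p_N$. For $z\in\mathcal E$, the vector $z-\Pi_Nz$ is orthogonal to $W_NT_N$ and to the block indicators. In case (b1) these span $\mathcal M$, so $(z-\Pi_Nz)\cdot\zeta=0$ on the model. In case (b2), smoothness of the model gives $(z-\Pi_Nz)\cdot\zeta=O(|z||\zeta|^2)=o(r|z|)$ on the domain of integration. Therefore
$$\Lambda'_N(z)=\Lambda'_N(\Pi_Nz)+o(1) \tag{7}$$
uniformly for bounded $z$.

For each $y\in T$, fix a witness for the point $q_N$ in (a). It has the form $N(p_N+ry_N)$ with $y_N\to y$. Its posterior gives mass at least $1/2$ to a set on which $\zeta=r(Gy+o(1))$. Restricting the integral to that set, and using $Nr^2\to\infty$, we get
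$$\Lambda_N(z)\ge\Lambda'_N(z)\ge\Lambda_N(y_N)+(z-y)\cdot Gy-o(1) \tag{8}$$
uniformly for bounded $z$.

Let $\lambda_N$ be the value of $\Lambda_N(y_N)$ for $y=0$. Subdivide the segment from $0$ to $y$, and apply (8) in both directions to the witnesses of consecutive points. This bounds the lower and upper limits of $\Lambda_N(y_N)-\lambda_N$ by Riemann sums for $Q(y)$. Refining the subdivision gives
$$\Lambda_N(y_N)-\lambda_N\to Q(y),\qquad y\in T. \tag{9}$$
Taking $y=\Pi z$ in (8) now yields $\liminf(\Lambda_N(z)-\lambda_N)\ge Q(z)$ for all $z\in\mathcal E$.

For the upper bound, let $z_N\to z$ in $\mathcal E$. Choose a full-dimensional simplex in $T$, with vertices $y^a$, that has $\Pi z$ in its relative interior. For large $N$, the point $\Pi_Nz_N$ is a convex combination of the points $\Pi_Ny^a_N$. Using (7), (9) and convexity, and then shrinking the simplex, we obtain
$$\limsup\big(\Lambda'_N(z_N)-\lambda_N\big)\le Q(\Pi z)=Q(z).$$

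In case (b1) this is the required upper bound. In case (b2), a witness for $p_N+rz$ gives a sequence $z_N\to z$ whose posterior has mass at least $1/2$ on $|\zeta|=O(N^{-1/3})$. Along this sequence, $\Lambda_N(z_N)\le\Lambda'_N(z_N)+o(1)$. Applying this to the vertices of small simplices in $\mathcal E$ around $z$, convexity again gives $\limsup(\Lambda_N(z)-\lambda_N)\le Q(z)$.

Thus $\Lambda_N-\lambda_N\to Q$. Since $\Lambda_N(0)=0$, we have $\lambda_N\to0$. ■

**Proof of Theorem 3.1.** By Lemma 2.3, choose priors $\pi_N$ with
$$\max_n|\delta_N(n)-\delta^{\pi_N}(n)|\le N^{-2}. \tag{10}$$
By Lemma 6.1, it suffices to show that these priors are flat, with $p_N=p_0$.

For $q\in\mathcal P$, let $n_q$ be a witness. By consistency, the corresponding radius $s$ tends to zero. Put
$$a_N(q)=\frac1N\log\int(p/q)^{n_q}\,d\pi_N(p).$$
At least half of this integral comes from the ball $|p-q|\le s$, on which the integrand is $e^{o(N)}$. Hence
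$$\pi_N(|p-q|\le s)=e^{Na_N(q)+o(N)}. \tag{11}$$
Restricting the integral for another point $q'$ to this ball gives
$$a_N(q')\ge a_N(q)-\mathrm{KL}(q'\|q)-o(1).$$
Along a fixed path in $\mathcal P$, the divergence is at most $C|q-q'|^2$. Subdividing the path finely shows that $a_N(q)-a_N(p_0)\to0$ for every $q$. Multiplying $\pi_N$ by a constant does not change its posteriors, so we may assume that $a_N(q)\to0$ for every $q\in\mathcal P$.

For $x\in\Delta^\circ$, define
$$\ell_N(x)=\frac1N\log\int p^{Nx}d\pi_N,\qquad \ell(x)=\sup_{q\in\mathcal P}x\cdot\log q.$$
We claim that $\ell_N\to\ell$. The lower bound follows from (11).

For the upper bound, fix $x$, a number $\eta>0$ and a point $p^*$ in the closure of $\mathcal P$. Choose $q\in\mathcal P$ so close to $p^*$ that $q_i<x_i/2$ where $p_i^*=0$, and $|\log(p_i^*/q_i)|<\eta/2$ elsewhere. Let $V$ be the neighborhood of $p^*$ defined by $p_i<q_i$ on the first set of cells and $|\log(p_i/q_i)|<\eta/2$ on the second. For large $N$ we have $(x-n_q/N)\cdot\log(p/q)\le\eta$ on $V\cap\mathcal P$, and so
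$$\int_Vp^{Nx}d\pi_N\le e^{N(\ell(x)+\eta)}\int(p/q)^{n_q}d\pi_N=e^{N(\ell(x)+\eta+o(1))}.$$
Finitely many such neighborhoods cover the closure of $\mathcal P$, which proves the claim. By convexity, the convergence is uniform near $p_0$.

Next let $x=p_0+y$, with $y\in\mathcal E$ small. Any $q$ with $x\cdot\log q\ge x\cdot\log p_0$ satisfies $\mathrm{KL}(x\|q)=O(|y|^2)$. If such a $q$ lies in $\mathcal P$, then $q=p_0+\tau+O(|y|^2)$, with $\tau\in T$ and $|\tau|=O(|y|)$. Taylor expansion gives
$$\ell(p_0+y)-\ell(p_0)-y\cdot\log p_0=\max_{\tau\in T}\big(y\cdot W\tau-\tfrac12\tau\cdot W\tau\big)+O(|y|^3)=Q(y)+O(|y|^3).$$

Finally,
$$\Lambda_N(y)=r^{-2}\big[\ell_N(p_0+ry)-\ell_N(p_0)-ry\cdot\log p_0\big].$$
So the priors are flat whenever $r\to0$ and both $1/N$ and the supremum of $|\ell_N-\ell|$ near $p_0$ are $o(r^2)$. ■

**Proof of Corollary 3.2.** In part **i.**, every constraint satisfies $\max_n|F(\delta_N(n))|=o(1/N)$. If $\delta_N$ were admissible for infinitely many $N$, Theorem 3.1 along those sample sizes would give $\gamma_F=0$ for every constraint and every regular point.

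If part **ii.** failed, there would be admissible plug-in estimators whose maximal mean squared errors tend to zero. For fixed $N$, two distinct points of $\mathcal P$ cannot both be estimated with arbitrarily small error. The sample sizes would therefore tend to infinity, contradicting part **i.** ■

**Proof of Theorem 3.3.** By Lemma 2.3, it is enough to find $c>0$ such that
$$\mathbb E_q|\delta_N-\delta^\pi|^2\ge cN^{-2}$$
for all large $N$, all $q\in\mathcal K$ and all priors $\pi$. Suppose that there is no such $c$. Along a subsequence, there are then priors $\pi_N$ and points $p_N\to p_0$ in $\mathcal K$ with
$$\mathbb E_{p_N}|\delta_N-\delta^{\pi_N}|^2=\eta_NN^{-2},\qquad\eta_N\to0.$$
Define $\omega\to\infty$ by $\omega^3=\log\min(N,1/\eta_N)$, and put $r=\omega/\sqrt N$. For each fixed $C$ we then have
$$e^{C\omega^2}=N^{o(1)},\qquad e^{C\omega^2}\eta_N\to0.$$

The likelihood ratio $d\mathbb P_q/d\mathbb P_{p_N}$ has fourth moment at most $e^{CN|q-p_N|^2}$ under $\mathbb P_{p_N}$. So if $|q-p_N|=O(r)$ and $0\le X\le2$, Hölder's inequality gives
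$$\mathbb E_qX\le N^{o(1)}(\mathbb E_{p_N}X)^{3/4}. \tag{12}$$

First take $X=|\delta_N-\delta^{\pi_N}|^2$ in (12). Together with the hypothesis on $\delta_N$, this gives $\varepsilon_N(q)=O(1/N)=o(r^2)$ for $q\in\mathcal P$ with $|q-p_N|=O(r)$. Thus condition (a) of Lemma 6.2 holds. Next take $X=|\delta^{\pi_N}-p_N|^2$. This gives $\varepsilon_N(p_N+rz)\le N^{-3/4+o(1)}$, so condition (b2) holds. The priors are therefore flat at scale $r$.

Choose a constraint with $\gamma_F(p_0)\ne0$. Since $F(\delta_N)=0$ and $F$ is Lipschitz on $\Delta$, Lemma 6.1 implies
$$\liminf\ N^2\operatorname*{avg}_{\mathcal B_N(p_N,r)}|\delta_N-\delta^{\pi_N}|^2>0.$$
For large $N$ the box has at least $N^{k/2}$ tables. By Stirling's formula, each has $\mathbb P_{p_N}$-probability at least $cN^{-k/2}e^{-C\omega^2}$. The expression under the lower limit is thus at most $Ce^{C\omega^2}\eta_N$, which tends to zero. This is a contradiction. ■

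**Proof of Lemma 4.1.** Let $D=\operatorname{diag}(p_0)$ and $p^{(j)}=D\mathbf 1_{\mathcal I_j}$. The space $D\mathcal M$ is the $W$-orthogonal sum of $T$ and the lines spanned by the $p^{(j)}$. Hence
$$\Sigma=DK(p_0)D-\sum_j\rho_j^{-1}p^{(j)}p^{(j)\top}.$$
Since $\nabla^2F(p_0)=-\operatorname{diag}(u/p_0^2)$ and $u(\mathcal I_j)=0$, we get $\gamma_F(p_0)=\frac12u\cdot\kappa(p_0)$.

The gradients of these constraints, together with those of the affine constraints $p(\mathcal I_j)-\rho_j$, span $T^\perp$. The affine constraints have $\gamma_F=0$, so the second statement follows from (1). ■

**Proof of Theorem 4.2.** Restrict attention to the sample sizes at which $\delta_N$ is admissible, and choose priors as in (10). Suppose that the Borel set $\mathcal S$ of points of consistency has positive measure. By Lemma 4.1 and analyticity, the model is bent almost everywhere. So it is bent at some density point $p_0$ of $\mathcal S$.

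By the density property, for each integer $t$ there are a radius $r^{(t)}\le1/t$ and a finite set $\mathcal S_t\subseteq\mathcal S$ with the following property. Each point $p_0+r^{(t)}y$ with $y\in T$ and $|y|\le t$ is within $r^{(t)}/t$ of $\mathcal S_t$. Let $t=t(N)\to\infty$ so slowly that
$$\max_{q\in\mathcal S_t}\varepsilon_N(q)+1/N\le(r^{(t)}/t)^2.$$
Conditions (a) and (b1) of Lemma 6.2 then hold, with $p_N=p_0$ and $r=r^{(t)}$. Every constraint satisfies $F(\delta^{\pi_N})=O(N^{-2})$ by (10), so Lemma 6.1 gives $\gamma_F(p_0)=0$. This contradicts the choice of $p_0$. ■

**Proof of Theorem 4.3.** Part **i.** implies **ii.** by Lemma 4.1 and Theorem 4.2. Part **iv.** implies **i.** because the estimator in **iv.** is a consistent plug-in estimator.

*From* **ii.** *to* **iii.** For $x>0$, write $m=\widehat m(x)$, $D=\operatorname{diag}(m)$ and $K=K(m)$, and put
$$H(x)=\sum_i(m_i\log m_i-m_i),\qquad\Phi(x)=\log\det(ADA^\top).$$
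Differentiating $Am=Ax$ and using $\log m\in\mathcal M$ gives
$$\partial_iH=\log m_i,\qquad\partial_i\partial_jH=K_{ij}.$$
The matrix $K$ is homogeneous of degree $-1$ in $x$, so **ii.** gives $\kappa(m)\in\mathcal M$ for all $x$. Since $KD$ is the identity on $\mathcal M$,
$$\partial_j\Phi=\sum_iK_{ii}\,\partial_jm_i=(KD\kappa)_j=\kappa_j=\partial_j^2H.$$
Symmetry of the mixed derivatives of $\Phi$ now yields
$$\partial_i\partial_j^2H=\partial_i^2\partial_jH\qquad\text{for all }i,j. \tag{13}$$

By (13), a partial derivative of $H$ of a given order depends only on the set of indices that occur in it. Let $t=|\mathcal I|+1$. Möbius inversion over the nonempty subsets of $\mathcal I$ gives smooth functions $g_S$ and $g'_S$ with
$$\nabla^tH=\sum_Sg_S\mathbf 1_S^{\otimes t},\qquad\nabla^{t+1}H=\sum_Sg'_S\mathbf 1_S^{\otimes(t+1)}.$$
For $l\ge|\mathcal I|$, the tensors $\mathbf 1_S^{\otimes l}$ are linearly independent, by the same triangular system.

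The function $H$ is constant along every direction $u\perp\mathcal M$. Contracting the first expansion with $u$ gives $g_S\,u(S)=0$. Hence $g_S=0$ unless $\mathbf 1_S\in\mathcal M$. Comparing the two expansions gives $\nabla g_S=g'_S\mathbf 1_S$, so $g_S$ depends only on $x(S)$. It is homogeneous of degree $1-t$, and is therefore a constant multiple of $x(S)^{1-t}$.

It follows that, for suitable real $\nu_S$, the function $H-\sum_S\nu_S\,x(S)\log x(S)$ has zero derivatives of order $t$. It is thus a polynomial. Its Hessian is homogeneous of degree $-1$ and must vanish. Differentiating once and exponentiating gives (2).

It remains to see that each $\nu_S$ is an integer. The moment equation $m(S)=x(S)$ reads
$$x(S)^{1-\nu_S}=\sum_{i\in S}c_i\prod_{S'\ni i,\ S'\ne S}x(S')^{\nu_{S'}}.$$
Restrict it to a line $x+z\mathbf 1$, where the numbers $x(S')/|S'|$ are distinct. Continue both sides through the upper half-plane to $z=-x(S)/|S|$. The right side is holomorphic there, so $1-\nu_S$ is a non-negative integer.

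*From* **iii.** *to* **iv.** Taking logarithms in (2) shows that $(\log c_i)\in\mathcal M$. Differentiating gives $K=\sum_S\nu_S\mathbf 1_S\mathbf 1_S^\top/x(S)$. The range of $K$ is $\mathcal M$, so $\mathcal M$ has a design matrix of zeros and ones.

For tables $n$ of any size, put
$$\mu(n)=\frac{\Gamma(|\mathcal I|)}{\Gamma(|\mathcal I|+n(\mathcal I))}\prod_ic_i^{n_i}\prod_S\left(\frac{\Gamma(|S|+n(S))}{\Gamma(|S|)}\right)^{\nu_S},$$
where $\Gamma$ is now the gamma function. Then $\mu(0)=1$, the value $\mu(n)$ depends only on $An$, and
$$\frac{\mu(n+e_i)}{\mu(n)}=\frac{\widehat m_i(n+\mathbf 1)}{n(\mathcal I)+|\mathcal I|}.$$
These ratios sum to one over $i$. So $\mu$ defines an exchangeable sequence of cells, and de Finetti's theorem gives a probability measure $\pi$ on $\Delta$ with $\int p^nd\pi=\mu(n)$. For an integer vector $u=u^+-u^-\perp\mathcal M$,
$$\int(p^{u^+}-p^{u^-})^2d\pi=\mu(2u^+)-2\mu(u^++u^-)+\mu(2u^-)=0.$$
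Thus $\pi$ is supported on the non-negative toric variety. Its intersection with $\Delta$ is the closure of $\mathcal P$ (Geiger et al., 2006; Theorem 5.5 in Rinaldo, 2006).

The estimator in **iv.** is the posterior mean under $\pi$. Suppose that $\delta$ has no larger risk on $\mathcal P$. Its risk is then finite, and the inequality extends by continuity to the closure of $\mathcal P$. Identity (3) holds for $\pi$, and every table has positive marginal probability. Hence $\delta=\delta^\pi$.

*Hierarchical models.* For a decomposable model, the expression of the MLE through clique and separator margins has the form (2) (Lauritzen, 1996, Proposition 4.18). If the model is not decomposable, at least one of two cases occurs.

1. Some complete set of the interaction graph lies in no generator. Take a minimal such set $V$, which has $l\ge3$ variables. Let $\mathcal F$ be the set of cells in which the variables of $V$ have level 1 or 2 and all other variables have level 1.

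2. The interaction graph has a chordless cycle $v_1,\dots,v_t$ with $t\ge4$. Define $\mathcal F$ in the same way from the variables of the cycle, and require in addition that $v_3,\dots,v_t$ have equal levels. Put $l=3$.

In both cases $\mathcal F$ is the zero set of a non-negative element of $\mathcal M$, so it is a facial set. It is a copy of $\{1,2\}^l$, and the restriction of $\mathcal M$ to $\mathcal F$ is the orthogonal complement of the parity vector $u$. Let $h=2^{l-1}\ge4$. For $a>0$, let $x_a$ have entry $a$ in one even cell of $\mathcal F$, entry $1$ in every odd cell of $\mathcal F$, and zero elsewhere.

We use two facts about the extended MLE (Rinaldo, 2006, Equation (14) and Theorem 4.9). It is the unique vector with the given margins whose support is a facial set and whose logarithm lies in the restriction of $\mathcal M$ to that set. It also depends continuously on the table. By the first fact, the extended MLE of $x_a$ is $x_a+su$, where $s\in(0,1)$ solves $(a+s)s^{h-1}=(1-s)^h$. Equivalently,
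$$a=\frac{(1-s)^h}{s^{h-1}}-s. \tag{14}$$

By the second fact, $s$ is a coordinate of $\lim_{\epsilon\downarrow0}\widehat m(x_a+\epsilon\mathbf 1)$. If (2) held, $s$ would therefore agree with a rational function of $a$ for all but finitely many $a$. The right side of (14) has a pole of order $h-1\ge3$, so it has no rational inverse. Hence **iii.** fails. ■
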